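# ONE-WAY FUNCTIONS AND LOCAL DESCRIPTIONS OF ARBITRARILY LABELED RANDOM POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local description of a labeled sample consists of a few retained examples and a program that labels each point separately. Myrisiotis characterized one-way functions by the hardness of estimating the length of the shortest such description, for labels given by a concept independent of the points. We ask what happens when every label may depend on the whole sample. The answer turns on whether the points are independent of one another. If they are, then for every fixed $0<\delta<1$, estimation within a factor $m^\delta$ on $m$ points is hard for some samplable data if and only if infinitely-often one-way functions exist. Estimation within a factor $1.01$ is hard if and only if NP is hard on average, even for exactly uniform points. For dependent $n$-bit points the boundary moves to the point length: the factor $n^{1-\delta}$ characterizes average-case hardness of NP, and on large enough samples the factor $n^{1+\delta}$ characterizes infinitely-often one-way functions. The main algorithm decides which points to retain by repeatedly hiding a random block of points and measuring how well the rest of the sample predicts each of them.

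## 1. Introduction

In sample compression, a few examples stand in for a whole labeled sample [LW86]. Myrisiotis [Myr] turns this idea into a complexity measure. A *certificate* for $m$ labeled $n$-bit points names some of the points, attaches a bit to each, and supplies a program. A time-bounded decoder must label each sample point from that point, the certificate, the named points and a public random tape. Naming a point costs about $\log m$ bits, and its $n$ bits of content are free.

He proves that the price of the cheapest certificate is hard to estimate exactly when one-way functions exist. His estimator is for *PAC-style* samples, which have two kinds of independence: the points are independent of one another, and the labeling concept is independent of the points. The second kind yields a coding bound on the price in terms of $\log(1/\Pr[y\mid x])$, where $x$ lists the points and $y$ the labels.

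Without the second kind of independence, the coding bound fails. If each label is the first bit of the next point, then $x$ determines $y$, yet the price is linear in $m$ [Myr, Theorem B.2]. Retained points also become powerful. For the labels $y_i=\langle x_i,x_1\oplus x_2\rangle$, two retained points supply an $n$-bit concept at price $O(\log m)$.

Which of the two kinds of independence ties the problem to one-way functions? We show that, up to an arbitrarily small power of $m$, the first suffices. We also show that, unless average-case hardness of NP implies infinitely-often one-way functions, the first cannot be dropped and some multiplicative loss is necessary.

### 1.1. Our Results

Fix a polynomial sample size $m\ge 8n$. Write $\mathsf{pSC}^t_\theta$ for the $\theta$-quantile, over the public tape, of the least price with $t$ steps per query. A *sampler* is any efficient algorithm that outputs a dataset. It is *$\gamma$-easy* if, for every inverse-polynomial error and every large enough polynomial clock $t$, an efficient algorithm returns a value in $[\mathsf{pSC}^t_{1/2},\gamma\,\mathsf{pSC}^t_{3/4}]$ with that error. Table 1 lists the results.

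*Table 1. The labels are unrestricted in every row, and $0<\delta<1$ is fixed.*

| Points | Factor $\gamma$ | All such samplers are $\gamma$-easy if and only if |
|---|---|---|
| Independent (or uniform) | $m^\delta$ | infinitely-often one-way functions do not exist |
| Independent (or uniform) | $1.01$ | NP is easy on average |
| Arbitrary, with $m\ge n^{1+2\delta}$ | $n^{1+\delta}$ | infinitely-often one-way functions do not exist |
| Arbitrary | $n^{1-\delta}$ | NP is easy on average |

**Independent points.** The main theorem competes even with decoders that have far more than polynomial time.

**Theorem 1.1** (Informal; restated as Theorem 4.1)**.** *Suppose there are no infinitely-often one-way functions. For every sampler with independent points, every $\delta>0$ and every inverse-polynomial error, some efficient algorithm returns, with that error, a value in*
$$[\mathsf{pSC}^t_{3/4},\ m^\delta\,\mathsf{pSC}^{t'}_{1/2}].$$
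*Here $t$ is any clock above a fixed polynomial, and $t'$ is any clock at all.*

Pseudorandom functions give the converse, and hence the first row of the table (Corollary 4.5).

**Finer estimates on uniform points.** By choosing only the labels, a reduction can encode Max-Cut in the price.

**Theorem 1.2** (Informal; restated as Theorem 5.1)**.** *Given a graph with $|E|\le n^{1/10}$ edges and a sample of uniform points, one can efficiently choose labels whose price is $(1\pm o(1))\,q\,(|E|-\mathrm{maxcut}/2)$, for an explicit $q$.*

This gives the second row (Corollary 5.3). Thus average-case hardness of NP implies infinitely-often one-way functions exactly when, on uniform points, easiness at the factor $m^\delta$ implies easiness at the factor $1.01$.

**Dependent points.** Here we determine the exponent at which one characterization gives way to the other.

**Theorem 1.3** (Informal; restated as Corollary 6.4)**.** *For arbitrary samplers, the factor $n^{1-\delta}$ characterizes average-case hardness of NP. If $m\ge n^{1+2\delta}$, the factor $n^{1+\delta}$ characterizes infinitely-often one-way functions.*

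### 1.2. Our Techniques

A certificate of price $s$ can describe a hypothesis with nearly $sn$ bits. Bayesian prediction pays for all of these bits, which explains the factor $n$ in Theorem 1.3. To avoid that loss we must locate the points on which the hypothesis depends. Testing the influence of single points is not enough. The program may be a hash of the entire sample, and then every point is influential.

We instead hide a random block of points and measure how much the other points and their labels reveal about it. By independence, the hidden points that an optimal certificate does not retain contribute little *in total*. The retained ones contribute at most the sum of their individual scores. After setting aside the points with the highest scores, we can enlarge the block by a factor $m^{1/r}$ while the revealed information roughly doubles. After $r$ rounds the block is a third of the sample. Each round inverts a sampler that runs the earlier inverters, so $r$ must be constant.

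At that stage one third of the sample predicts the other labels well, and it shares little information with the other examples. The decoder can therefore use a *simulated* third, drawn from the public tape. The certificate pays only for choosing a good simulation.

### 1.3. Other Related Work

The closest result is [Myr, Theorem 5.1], for PAC-style samples. Its predecessor for programs without retained points also draws the concept independently of the points [HN23, Appendix C]. Characterizations over all samplable distributions are known for descriptions of whole strings [IRS22, LP23, HIL+23]. They rest on coding theorems, which fail for local descriptions.

Two earlier works place both sides of Impagliazzo's Pessiland [Imp95] in a single problem. Lu–Santhanam vary the time bound of conditional probabilistic Kolmogorov complexity [LS24]. Hirahara–Nanashima vary the approximation factor in agnostic learning of programs, between $\ell^{1-o(1)}$ and $O(\ell)$, where $\ell$ is the advice complexity of sampling [HN26]. Theorem 1.3 is an analogue of their result for exact compression of finite samples. The factor in Theorem 1.1 involves no parameter that measures how the labels depend on the points.

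Hirahara proved NP-hardness of learning programs by placing masked secret shares inside the points [Hir22]. Both of our reductions borrow from that proof. We know of no earlier hardness result for program length in which the points are uniform. The factor $n^{1-\delta}$ is a short consequence of Song's theorem on the nearest codeword problem [Son26, Gao26]. Nothing else here depends on those two preprints.

Several tools are standard. Prediction by the chain rule goes back to Solomonoff [Sol64], with efficient versions in [IL90, HN23]. Paying mutual information to select a public sample is channel simulation [HJMR10]. Fixing a few coordinates so that the others look independent resembles presampling [Unr07] and correlation rounding [RT12]. Theorem 6.3 uses compression by boosting [Fre95], with a large weight update as in [AKZ19].

### 1.4. Discussion

Our theorems cover more data than those of [Myr], at a cost beyond the approximation factor. Nested inverters must succeed at the same lengths, so we obtain infinitely-often one-way functions rather than ordinary ones. The decoder also runs an inverter, so the least admissible clock depends on $\delta$ and on the requested error.

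### 1.5. Open Problems

**Open Problem 1.** Suppose there are no infinitely-often one-way functions. Is every sampler with independent points $\mathrm{polylog}(m)$-easy?

**AI Disclosure.** This paper, including its proofs, was written by an AI system.

### 1.6. Paper Organization

Section 2 gives the definitions and imported theorems, and Section 3 the elementary lemmas. Section 4 proves the main theorem. Section 5 treats finer estimates on uniform points, and Section 6 treats dependent points.

## 2. Preliminaries

Logarithms are binary, and $z^+=\max\{z,0\}$. For a vector $X$, the symbols $X_T$, $X_{<u}$ and $X_{>u}$ denote subvectors. For a law $P$, the random variable $P(O\mid F)$ is the probability of the observed value of $O$ given the observed value of $F$. PPT means probabilistic polynomial time.

The schedule $m=m(n)\ge8n$ is polynomially bounded and polynomial-time computable. Error polynomials have positive integer coefficients, and all asymptotic statements concern sufficiently large $n$. Implicit constants may depend on the sampler, on $\delta$ and on the error polynomial, but never on a price or a clock.

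### 2.1. Certificates and Sampling

We use the model of [Myr, Definition 2.5], with its efficiently universal machine. A dataset is a pair $(x,y)\in(\{0,1\}^n)^m\times\{0,1\}^m$.

**Definition 2.1** (Certificates)**.** A certificate consists of a set $A\subseteq[m]$ of some size $k$, one tag bit for each element of $A$, and a program $\beta$. Its price is
$$\lceil\log(m+1)\rceil+\Bigl\lceil\log\tbinom mk\Bigr\rceil+k+|\beta|.$$
To label a query, the machine runs $\beta$ for $t$ steps on the query, the tagged points $x_A$ in index order, and a tape $w\in\{0,1\}^t$. A run that does not return a bit gives the label zero. The certificate is valid on $w$ if every $x_i$ receives the label $y_i$.

Let $g^t_w(x,y)$ be the least price of a valid certificate. Let $\mathsf{pSC}^t_\theta(x,y)$ be the least $s$ with $\Pr_w[g^t_w(x,y)\le s]\ge\theta$. Empty minima are $\infty$.

A dataset is *consistent* if equal points have equal labels. On an inconsistent dataset every quantile is $\infty$, and all our estimators detect this case and output $\infty$. On a consistent dataset, retaining everything gives a *lookup certificate* of price at most $2m$, valid at all clocks above a fixed polynomial.

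**Definition 2.2** (Samplers and easiness)**.** A sampler $D$ is a PPT algorithm that maps $1^n$ to a dataset. It has *independent points* if the marginal law of $x$ is $\mu^m$ for some distribution $\mu=\mu_n$. It has *uniform points* if $\mu$ is uniform.

The sampler is *$\gamma$-easy* if, for every polynomial $p$, there is a polynomial $t_0$ with the following property. For every polynomial clock $t\ge t_0$, some PPT algorithm returns a value in $[\mathsf{pSC}^t_{1/2},\gamma\,\mathsf{pSC}^t_{3/4}]$ with probability at least $1-1/p(n)$ for all large $n$.

### 2.2. Cryptographic Background

A polynomial-time function is *infinitely-often one-way* if, for every PPT inverter and every polynomial $p$, the inversion probability is below $1/p(n)$ for infinitely many $n$.

*NP is easy on average* if, for every NP language, PPT instance sampler and polynomial $p$, some PPT algorithm decides the language with error at most $1/p(N)$ at all large sampler parameters $N$. The algorithm receives $1^N$, and the error is over the instance and its coins.

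**Theorem 2.3** (Inversion [IL89, IL90]; see also [IRS22, HIL+23])**.** *Suppose there are no infinitely-often one-way functions. Let $(F,O)$ be polynomial-time samplable with law $P$, and let $\eta$ be an inverse polynomial. The following hold for all large $n$.*

1. *For some PPT algorithm $Q$, the pair $(F,Q(F))$ is within total variation distance $\eta$ of $(F,O)$.*
2. *Some PPT algorithm, given $O$, estimates $P(O)$ within a constant factor, except with probability $\eta$.*

The theorem also holds simultaneously for polynomially many indexed distributions: apply it to their mixture, with the index attached and a smaller $\eta$.

We let algorithms draw exactly uniform integers and permutations. Fair coins simulate such an algorithm within distance $2^{-n}$, and both parts of the theorem survive this change. For the second part, note that the two laws agree within a factor of two on all but $O(2^{-n})$ of the mass.

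**Theorem 2.4** (Pseudorandom functions [HILL99, GGM86])**.** *If infinitely-often one-way functions exist, there is a polynomial-time family of Boolean functions with $\ell$-bit keys and $\ell$-bit inputs that no PPT oracle algorithm distinguishes from a random function with advantage $1/2$ at all large $\ell$.*

## 3. Counting, Coding and Entropy

The first lemma collects two facts from [Myr, Lemma 3.1 and the proof of Lemma 3.3].

**Lemma 3.1** (Counting and hashing)**.**

1. *Suppose that, on each tape, each certificate of price at most $s$ is valid for a random dataset with probability at most $\alpha$. Then $\Pr[\mathsf{pSC}^t_{1/2}\le s]\le2^{s+2}\alpha$.*
2. *A uniform affine map from $\mathbb F_2^\ell$ to $\mathbb F_2^d$ hits any fixed set of density at least $2^{4-\ell}$ with probability at least $15/16$.*

*Proof.* At most $2^{s+1}$ certificates have price at most $s$. A union bound and Markov's inequality for the fraction of good tapes give (1). In (2), the images are pairwise independent and the expected number of hits is at least $16$, so Chebyshev's inequality applies. □

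The next lemma replaces a real training sample $W$ by a simulated one.

**Lemma 3.2** (Resampling)**.** *Let $(V,W,Z)$ have law $P$, and put*
$$\iota=\log\frac{P(W\mid V,Z)}{P(W\mid V)}.$$
*Let $(V,Q(V))$ be within distance $\eta$ of $(V,W)$. Let $\rho$ be an independent random string, and let $M(V,W,Z,\rho)$ take values in $\{0,\dots,m\}$. Except with probability $8m^2\eta$, either $\iota>2m$ or*
$$\Pr_{W'\sim Q(V),\,\rho'}\bigl[M(V,W',Z,\rho')=M(V,W,Z,\rho)\bigr]\ \ge\ \eta\,2^{-\lceil\iota^+\rceil-1},$$
*where $\rho'$ is a fresh copy of $\rho$.*

*Proof.* Discard the pairs $(v,w)$ with $Q(w\mid v)<P(w\mid v)/2$. They have probability at most $2\eta$.

Fix $(v,z)$, and classify the remaining pairs $(w,\rho)$ with $\iota\le2m$ by the values of $j=\lceil\iota^+\rceil$ and $M$. There are at most $6m^2$ classes. Discard those with conditional probability below $\eta$. On any other class,
$$Q(w\mid v)\ge P(w\mid v)/2\ge2^{-j-1}P(w\mid v,z).$$
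Multiply by the probability of $\rho$ and sum over the class. □

For the rest of this section, let $\mathscr E$ be an event with $P(\mathscr E)\ge2^{-\lambda}$. We write $P'$, $\mathbb E'$, $H'$ and $I'$ for probability, expectation, entropy and mutual information conditioned on $\mathscr E$.

**Lemma 3.3** (Change of law)**.** *For all finite random variables $O,F,J$,*
$$0\le\mathbb E'\log\frac{P'(O\mid F,J)}{P(O\mid F)}\le H'(J\mid F)+\lambda.$$
*If $O$ is a sequence, the logarithm is a sum of one term for each entry. Each term has nonnegative expectation given $F$, $J$ and the earlier entries.*

*Proof.* The expectation equals $I'(O;J\mid F)+\mathbb E'\log[P'(O\mid F)/P(O\mid F)]$. The second summand is a conditional relative entropy, so it lies between $0$ and $\mathrm{KL}(P'\|P)\le\lambda$. In the last assertion, each conditional expectation is a relative entropy. □

Now let $X$ have law $\mu^m$ under $P$. If $F$ determines a set $T\subseteq[m]$, define the *deficiency*
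$$\Delta(T\mid F)=\mathbb E'\log\frac{P'(X_T\mid F)}{\prod_{i\in T}\mu(X_i)}.$$

**Lemma 3.4** (Deficiency)**.** *Let $F$ determine disjoint sets $T$ and $T'$.*

1. *$\Delta(T\mid F)\ge0$, and $\Delta(T\mid F,F')=\Delta(T\mid F)+I'(X_T;F'\mid F)$.*
2. *$\Delta(T\cup T'\mid F)=\Delta(T\mid F)+\Delta(T'\mid F,X_T)$.*
3. *$\Delta(T\mid F,X_{T^c})\le H'(F)+\lambda$.*

*Proof.* Parts (1) and (2) are nonnegativity and the chain rule for relative entropy, and they hold for each value of $F$. Together they give $\Delta(T\mid F,X_{T^c})\le\Delta([m]\mid F)$. The right side equals $\mathbb E'\log[P'(X\mid F)/P(X)]$, which Lemma 3.3 bounds. □

## 4. Easiness without One-Way Functions

**Theorem 4.1** (Independent points; restatement of Theorem 1.1)**.** *Suppose there are no infinitely-often one-way functions. Fix a sampler $D$ with independent points, a constant $\delta>0$ and a polynomial $p$. There are a PPT algorithm $B$ and a polynomial $t_0$ such that, for all large $n$ and all integers $t\ge t_0(n)$ and $t'\ge1$,*
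$$\Pr_{D,B}\bigl[\mathsf{pSC}^t_{3/4}(x,y)\le B(1^n,x,y)\le m^\delta\,\mathsf{pSC}^{t'}_{1/2}(x,y)\bigr]\ge1-1/p(n).$$

We describe a *trial*, which takes a guess $s\in[m]$ and returns a number $v\ge0$. We show that $v$ is rarely below the price, whatever the guess. We then show that $v$ is small on average when a certificate of price $s$ exists.

### 4.1. The Trial

Put
$$\lambda=\log(8mp),\qquad r=\lceil3/\delta\rceil,\qquad G=\lceil m^{1/r}\rceil,\qquad K=Gs,$$
$$b=\lfloor m/3\rfloor,\qquad b_j=\min\{G^j,b\},\qquad L=\{b+1,\dots,m\}.$$
Thus $b_0=1$, $b_r=b$ and $b\le|L|\le3b$.

The trial first selects sets $\varnothing=\bar S_0\subseteq\dots\subseteq\bar S_r$ of positions. Let $\pi$ be a uniform permutation of $[m]$, independent of the dataset and of the coins used in this selection. The *shuffled sample* is given by $Z_{\pi(i)}=(X_{\pi(i)},Y_{\pi(i)})=(x_i,y_i)$. A bar marks a set of original positions, so that $S_j=\pi(\bar S_j)$. Let $P$ be the law of the whole experiment for the fixed guess $s$. Under $P$, the vector $X$ has law $\mu^m$.

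**Selection.** Suppose $\bar S_j$ has been chosen, with $j<r$. For $u\in[b_j]$, define
$$F_u=(S_j,X_{S_j},X_{>u},Y_L),\qquad d_u=\mathbf 1_{u\notin S_j}\log\frac{P(X_u\mid F_u)}{\mu(X_u)},\qquad f_u=(d_u-\log m)^+.$$
The *score* of an original position $i$ is
$$\sigma_i=\frac1{b_j}\sum_{u\le b_j}\mathbb E_\pi[f_u\mid\pi(i)=u],$$
with the dataset and $\bar S_j$ held fixed. The trial estimates all scores. It obtains $\bar S_{j+1}$ by adding to $\bar S_j$ the $\min\{K,m\}$ positions with the largest estimates.

We check that these estimates can be computed. Let $q_0\ge1$ be a polynomial bound on the number of coins of $D$. Positive values of $\mu$ are at least $2^{-q_0}$, so $0\le f_u\le q_0$. By Chebyshev's inequality, polynomially many permutations for each pair $(i,u)$ give empirical means within $1$ of their expectations, with any desired inverse-polynomial error.

By induction on $j$, the variables $(F_u,X_u)$, $F_u$ and $X_u$ are polynomial-time samplable. Theorem 2.3(2) therefore gives $f_u$ up to an additive constant. Conditioning on $\pi(i)=u$ multiplies its failure probability by at most $m$, and we choose that probability after fixing the number of permutations. We can thus ensure that

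$$\text{all score estimates in a round have error }O(1),\text{ except with probability }2^{-\lambda}/q_0.\tag{1}$$

Since $r$ is constant, the selection takes polynomial time.

**Prediction.** Let $V$ be the lexicographically sorted list of the points at positions in $S_r$. It does not depend on $\pi$. Put $W=Z_{\le b}$ and $\eta=2^{-\lambda}/(20m^2n)$. Theorem 2.3(1), with error $\eta$, gives two algorithms:

- $Q$, which samples $W$ given $V$;
- $R$, which for each $u\in[b]$ samples $Y_u$ given $(V,Z_{<u},X_u)$.

The trial draws a uniform $u\in[b]$ and coins $\rho$ for $R$. It counts the number $M$ of examples in $Z_L$ mislabeled by the hypothesis $z\mapsto R(V,Z_{<u},z;\rho)$. It also estimates
$$\iota=\log\frac{P(W\mid V,Z_L)}{P(W\mid V)}$$
by four calls to Theorem 2.3(2), each with error $\eta$. After adding a constant, rounding and truncating, it has an integer $e\in[0,2m]$. When the four calls succeed,
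$$\min\{2m,\iota^+\}\le e\le\iota^++O(1).$$

The trial carries out this prediction step three times, with $\pi$ followed by a cyclic shift of $0$, $b$ or $2b$ places. The three steps have the same law, and their training blocks $W$ occupy disjoint sets of original positions. The output is
$$v=e_1+e_2+e_3+c_0\,(|S_r|+M_1+M_2+M_3+1)\lceil\log m\rceil,$$
where $c_0$ is a sufficiently large constant.

**Lemma 4.2** (Soundness)**.** *There is a polynomial $t_0$ such that, for every guess, the following holds except with probability $1/(4pmn)$. If the dataset is consistent, then $\mathsf{pSC}^t_{3/4}\le v$ for all $t\ge t_0(n)$.*

*Proof.* Apply Lemma 3.2 to each of the three steps, conditioned on its value of $u$. The probability that one of these applications or one of the twelve calls fails is at most $3(8m^2+4)\eta\le1/(4pmn)$. Suppose none fails. If some $\iota_a$ exceeds $2m$, then $v\ge2m$ and the lookup certificate suffices.

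Otherwise, let a *seed* consist of coins for $Q$ and coins for $R$. Given $V$ and $u_a$, a seed defines a simulated training block and hence a hypothesis. By Lemma 3.2, at least an $\eta2^{-e_a-1}$ fraction of the seeds give a hypothesis with exactly $M_a$ mistakes on the block $Z_L$ of step $a$.

Read three affine maps from the public tape, the $a$th from strings of length $e_a+\lceil\log(1/\eta)\rceil+5$ to seeds. By Lemma 3.1(2), on at least $13/16$ of the tapes, each map sends some string to such a seed.

On such a tape, retain $\bar S_r$ and the mistakes of the three hypotheses on their blocks $Z_L$, with the true labels as tags. The program contains $s$, the three values $u_a$, the three strings with their lengths, and one bit per retained point to mark membership in $\bar S_r$. If the query equals a retained point, the decoder returns its tag. Otherwise it reconstructs $V$ and returns the majority of the three hypotheses.

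Each position lies in the block $Z_L$ of at least two steps. The majority is therefore correct at every position that is not retained. Since $\log(1/\eta)=O(\log m)$, the price is at most $v$ for large $c_0$. A fixed polynomial $t_0$ bounds the time and tape used by this decoder and by lookup. □

### 4.2. Selection Removes the Dependence

An *$s$-event* is a set $\mathscr E$ of datasets, of probability at least $2^{-\lambda}$, such that a single clock $t'$ and a single tape $w$ satisfy $g^{t'}_w\le s$ throughout $\mathscr E$. Fix an $s$-event, and condition on it as in Section 3.

For each dataset in $\mathscr E$, choose a certificate of price at most $s$ that is valid on $w$. Let $\bar A$ be its retained set and put $A=\pi(\bar A)$, so that $|A|\le s$. Let $J$ consist of:

- the program and the tags;
- the shuffled positions of the retained points, listed in their original order;
- the sets $S_1,\dots,S_r$.

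Choose $\kappa=\Theta(Gs\log m)$ with
$$H'(J)+rK\log m+\lambda\le\kappa.$$
We use two properties of $P'$.

- *Locality.* Each $Y_i$ is a fixed function of $(J,X_A,X_i)$.
- *Symmetry.* The law of $(Z,J)$ is unchanged when one permutation is applied to the positions in both $Z$ and $J$. Indeed, $\pi$ remains uniform and independent after conditioning on $\mathscr E$.

For a set $T\subseteq[b]$ determined by $J$, put $\Gamma(T)=\Delta(T\mid J,X_{T^c},Y_L)$. For disjoint such sets, Lemma 3.4 gives
$$\Gamma(T\cup T')-\Gamma(T)=\Delta(T'\mid J,X_{(T\cup T')^c},Y_L)\ge0.\tag{2}$$
The potential after $j$ rounds is $\Phi_j=\Gamma([b_j]\setminus S_j)$.

**Lemma 4.3** (Selection)**.** *$\Phi_r=O(G\kappa)$.*

*Proof.* If $1\notin A$, then $(J,X_{>1})$ determines $Y_L$. Also $P'(1\in A)\le s/m$. Hence Lemma 3.4 gives
$$\Phi_0\le\Delta(\{1\}\mid J,X_{>1})+H'(Y_L\mid J,X_{>1})\le\kappa+s.$$
Since $r$ is constant, it suffices to prove $\Phi_{j+1}\le2\Phi_j+O(G\kappa)$.

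Write $S=S_j$ and $S'=S_{j+1}$. For $u\in[b_j]$, put
$$D_u=\mathbf 1_{u\notin S}\log\frac{P'(X_u\mid J,F_u)}{\mu(X_u)},\qquad a_u=\mathbb E'\bigl[\mathbf 1_{u\in A\setminus S'}D_u\bigr].$$
Each $a_u$ is an average of relative entropies and so is nonnegative. Telescoping (2), and applying Lemma 3.3 to the sequence $X_{b_j},\dots,X_1$ given $F_{b_j}$, we get
$$\sum_{u\le b_j}\mathbb E'D_u=\Phi_j,\qquad\sum_{u\le b_j}\mathbb E'\bigl[\mathbf 1_{u\in A\setminus S'}(D_u-d_u)\bigr]\le\kappa.\tag{3}$$
The indicators may be inserted in the second sum because $J$ determines them and each $D_u-d_u$ has nonnegative expectation given $(J,F_u)$.

*Step 1: the new potential is controlled by $a_u$.* Fix $u\in[b_j]$, and define the disjoint sets
$$U=[u-1]\setminus S,\qquad A'=[u,b_{j+1}]\cap(A\setminus S'),\qquad C=[u,b_{j+1}]\setminus(A\cup S').$$
Their union contains $[b_{j+1}]\setminus S'$. By (2), $\Phi_{j+1}\le\Gamma(U\cup A'\cup C)$ and $\Gamma(U)\le\Phi_j$.

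The set $C$ avoids both $A$ and $L$, so $(J,X_{C^c})$ determines $Y_L$. By (2) and Lemma 3.4,
$$\Gamma(U\cup A'\cup C)-\Gamma(U\cup A')\le\Delta(C\mid J,X_{C^c})\le\kappa.$$

Next add the elements of $A'$ to $U$ one at a time. For each value of $J$, revealing more points can only increase a deficiency. Thus
$$\Gamma(U\cup A')-\Gamma(U)\le\sum_{i=u}^{b_{j+1}}\Delta\bigl(\{i\}\cap A'\mid J,X_{(U\cup\{i\})^c},Y_L\bigr).$$
The term $i=u$ equals $a_u$. So does every other term, by symmetry, because exchanging $i$ and $u$ fixes $[u-1]$ and $L$ pointwise. Consequently
$$\Phi_{j+1}\le\Phi_j+\kappa+b_{j+1}a_u\qquad\text{for every }u\in[b_j].\tag{4}$$

*Step 2: unselected positions have small scores.* Jensen's inequality gives $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu2^f$ for every distribution $\nu$ and function $f$. Fix $(J,F_u)$ with $u\notin S$, and regard $f_u$ as a function of $X_u$. It satisfies
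$$\mathbb E_\mu2^{f_u}\le1+\frac1m\sum_zP(X_u=z\mid F_u)=1+\frac1m.$$
Hence $\mathbb E'f_u\le\mathbb E'D_u+\log(1+1/m)$. Summing over $u$ and using (3),
$$\mathbb E'\sum_{i=1}^m\sigma_i=\frac m{b_j}\sum_{u\le b_j}\mathbb E'f_u\le\frac m{b_j}(\Phi_j+1).$$

If the estimates in this round are accurate, every $i\notin\bar S_{j+1}$ has $\sigma_i\le K^{-1}\sum_{i'}\sigma_{i'}+O(1)$. By (1), they are inaccurate with $P'$-probability at most $1/q_0$, and every score is at most $q_0$. Since $|\bar A|\le s$ and $K=Gs$,
$$\mathbb E'\sum_{i\in\bar A\setminus\bar S_{j+1}}\sigma_i\le\frac{m(\Phi_j+1)}{Gb_j}+O(s).\tag{5}$$

*Step 3: averaging.* We have $d_u\le f_u+\log m$. The permutation $\pi$ is independent of the dataset and of the barred sets. Therefore (3), the definition of the scores, and (5) give
$$\frac1{b_j}\sum_{u\le b_j}a_u\le\frac\kappa{b_j}+\frac1m\,\mathbb E'\sum_{i\in\bar A\setminus\bar S_{j+1}}(\sigma_i+\log m)\le\frac\kappa{b_j}+\frac{\Phi_j+1}{Gb_j}+\frac{O(s\log m)}m.$$
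Average (4) over $u$ and use $b_{j+1}\le\min\{Gb_j,m\}$. The result is
$$\Phi_{j+1}\le2\Phi_j+(G+1)\kappa+O(s\log m).\qquad\square$$

### 4.3. From Low Deficiency to a Low Price

**Lemma 4.4** (Completeness)**.** *On every $s$-event, the trial with guess $s$ has $\mathbb E'v=O(G^2s\log^2m)$.*

*Proof.* Write $S=S_r$, $\Phi=\Phi_r$, $\ell=|L|$ and $V^*=(J,X_S)$. Then $\Phi=\Delta([b]\setminus S\mid V^*,Z_L)$. The variable $V^*$ determines $V$. Given $V$ and $J$, at most $rK\log m$ bits specify $X_S$, so $H'(V^*\mid V)+\lambda\le\kappa$.

We first bound the entropy of the labels when the examples arrive one at a time. By Lemma 3.4 and symmetry,
$$b\,\Delta(\{1\}\setminus S\mid V^*,Z_L)\le\Phi.$$
For $u\le\ell$, some permutation sends $u$ to $1$ and $[u-1]$ into $L$. Hence
$$I'(X_u;Y_{<u}\mid V^*,X_{<u})\le\Delta(\{u\}\setminus S\mid V^*,Z_{<u})\le\Phi/b.$$
Since $(J,X)$ determines $Y$, symmetry also gives
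$$H'(Y_{\le\ell}\mid V^*,X_{\le\ell})=H'(Y_L\mid V^*,X_L)=I'(Y_L;X_{\le b}\mid V^*,X_L)\le\Phi.$$
Expand $H'(Z_{\le\ell}\mid V^*)$ once example by example and once with all points first. Comparing the two expansions yields
$$\sum_{u\le\ell}H'(Y_u\mid V^*,Z_{<u},X_u)=H'(Y_{\le\ell}\mid V^*,X_{\le\ell})+\sum_{u\le\ell}I'(X_u;Y_{<u}\mid V^*,X_{<u})\le4\Phi.\tag{6}$$

*The mistakes.* Apply Lemma 3.3 to the sequence $X_1,Y_1,\dots,X_b,Y_b$ given $V$, with additional information $V^*$. Keeping only the label terms and using (6),
$$\sum_{u\le b}\mathbb E'\log\frac1{P(Y_u\mid V,Z_{<u},X_u)}\le4\Phi+\kappa.$$
An exact conditional sampler mislabels $X_u$ with probability $1-P(Y_u\mid V,Z_{<u},X_u)$, which is at most the displayed logarithm. Replacing it by $R$ adds at most $2^\lambda\eta\le1/m$ under $P'$. By symmetry, the hypothesis built from $Z_{<u}$ has the same error probability at each position of $L$ as at position $u$. Averaging over $u$ gives
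$$\mathbb E'M\le3(4\Phi+\kappa)+1.$$

*The information.* By Lemma 3.4 and (6),
$$I'(W;Z_L\mid V^*)\le I'(X_{\le b};Z_L\mid V^*)+H'(Y_{\le b}\mid V^*,X_{\le b})\le\Phi+4\Phi.$$
Apply the lower bound of Lemma 3.3 to the numerator of $\iota$, and the upper bound to its denominator. This gives
$$\mathbb E'\iota\le I'(W;Z_L\mid V^*)+\kappa\le5\Phi+\kappa.$$
Under $P$ we have $\mathbb E2^{-\iota}\le1$. Thus $\mathbb E'2^{(-\iota)^+}\le2^{\lambda+1}$, and Jensen's inequality gives $\mathbb E'(-\iota)^+\le\lambda+1$. Failed calls contribute at most $2m\cdot4\eta2^\lambda\le1$ to $\mathbb E'e$. Hence $\mathbb E'e=O(\Phi+\kappa)$.

Finally $|S|\le rK$, so $\mathbb E'v=O((\Phi+\kappa)\log m)$. Lemma 4.3 completes the proof. □

*Proof of Theorem 4.1.* On a consistent dataset, $B$ runs $n$ independent trials for each $s\in[m]$. It outputs the minimum of $2m$ and their results. By Lemma 4.2, the lower bound on $B$ fails with probability at most $1/(4p)$.

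The upper bound is immediate if $\mathsf{pSC}^{t'}_{1/2}>m$. For $s\in[m]$, call a dataset *$s$-bad* if $\mathsf{pSC}^{t'}_{1/2}=s$ and a trial with guess $s$ exceeds $m^\delta s$ with probability more than $1/2$.

Suppose the $s$-bad datasets have probability at least $1/(4mp)=2^{1-\lambda}$. Each has a certificate of price at most $s$ on at least half of the tapes. By averaging, one tape serves at least half of their mass, so they contain an $s$-event. On that event $\mathbb E'v>m^\delta s/2$. This contradicts Lemma 4.4, since $G^2\log^2m=o(m^\delta)$.

The bad datasets therefore have total probability at most $1/(4p)$. On any other dataset, the upper bound fails with probability at most $2^{-n}$. The total error is below $1/p$. □

**Corollary 4.5** (Characterization)**.** *For every $0<\delta<1$, the following are equivalent.*

1. *There are no infinitely-often one-way functions.*
2. *Every sampler with independent points is $m^\delta$-easy.*
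3. *Every sampler with uniform points is $m^\delta$-easy.*

*Proof.* Theorem 4.1 with $t'=t$ shows that (1) implies (2), and (3) is a special case of (2).

For the remaining implication we use the mixture argument of [IRS22] and [Myr, Theorem 6.2]. Suppose (3) holds and (1) fails. Fix an integer $c>1/(1-\delta)$ and put $\ell=\lfloor n^{1/c}\rfloor$. Draw uniform points. With probability $1/2$, label their $\ell$-bit prefixes by a random member of the family in Theorem 2.4. Otherwise use independent uniform labels.

At a large enough clock, take an estimator with error $1/10$. It succeeds with probability at least $0.8$ on each branch. On the first branch, success gives an output of at most $m^\delta(\ell+O(\log m))<m/2$. On the second, Lemma 3.1(1) gives $\mathsf{pSC}^t_{1/2}>m/2$ except with probability $2^{2-m/2}$.

The prefixes are distinct except with negligible probability, so the second branch simulates a random function. Taking $n=\ell^c$ gives advantage $0.6-o(1)$ at every large $\ell$, contrary to Theorem 2.4. □

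## 5. Hardness on Uniform Points

Graphs in this section may have parallel edges, but no loops or isolated vertices. Put $d=\lceil\log(m/\sqrt n)\rceil$ and $q=m2^{-d}$, so that $\sqrt n/2<q\le\sqrt n$.

**Theorem 5.1** (Max-Cut in the labels; restatement of Theorem 1.2)**.** *There are a PPT algorithm and a polynomial $t_0$ with the following property. The algorithm receives a graph with $1\le|E|\le n^{1/10}$ edges and a uniform point vector $x$, and outputs labels $y$. For every $t\ge t_0(n)$, except with negligible probability, both $\mathsf{pSC}^t_{1/2}(x,y)$ and $\mathsf{pSC}^t_{3/4}(x,y)$ equal*
$$(1\pm o(1))\,q\cdot\mathrm{OPT},\qquad\text{where }\mathrm{OPT}=|E|-\mathrm{maxcut}/2.$$

*Proof.* Each vertex receives a key, and the label of a point on an edge can be computed from the key of either endpoint. The keys are just long enough to be fitted to uniform points.

*The labels.* Parse a point as a $d$-bit type, a bit $c$, three vectors $a,a',a''\in\mathbb F_2^{\lfloor n/4\rfloor}$, and unused bits. The first $|E|$ types name the edges, each with a fixed orientation. Points of other types get the label zero.

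Put $h=\lceil q/2+q^{2/3}\rceil$. The key $K_v$ of a vertex $v$ has $h\deg(v)\le n/4$ bits. Inner products with shorter vectors use the initial coordinates. Each point $i$ on an edge $(u,v)$ imposes the equation
$$\langle K_u,a_i\rangle+\langle K_v,a_i'\rangle=c_i.\tag{7}$$
The algorithm draws a uniform solution of this system and sets $y_i=\langle K_u,a_i\rangle$. If there is no solution, it labels everything zero.

By the Chernoff bound, except with negligible probability every edge has $q\pm q^{2/3}$ points. Fix types with this property. Consider a nonempty set of equations whose edges form a set $F$. Their left sides sum to zero with probability at most $2^{-2h|F|}$, because the endpoints of $F$ have total degree at least $2|F|$. For each $F$ there are at most $2^{(q+q^{2/3})|F|}$ such sets. The left sides are therefore linearly independent, except with probability
$$\sum_{F\ne\varnothing}2^{-q^{2/3}|F|}=\bigl(1+2^{-q^{2/3}}\bigr)^{|E|}-1,$$
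which is negligible.

When they are independent, every right side has the same number of solutions. Up to negligible distance, we may therefore draw the keys uniformly and *define* the bits $c_i$ by (7).

For a vertex set $T$, let $\mathrm{vol}(T)$ be its total degree, and let $\mathrm{out}(T)$ count the edges with no endpoint in $T$. Then
$$\mathrm{vol}(T)+2\,\mathrm{out}(T)=2|E|-\mathrm{cut}(T)\ge2\,\mathrm{OPT}.\tag{8}$$

*Upper bound.* Let $T$ be one side of a maximum cut. The program stores the graph and the keys of $T$. By (7), these give the labels on every edge that meets $T$.

For each other edge, the program stores a $2h$-bit vector whose inner products with the vectors $a_i''$ of that edge are their labels. Such a vector exists except with probability $2^{-q^{2/3}}$, since these at most $2h-q^{2/3}$ uniform vectors are then linearly independent. This certificate retains nothing and ignores the tape. By the equality in (8), its price is
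$$2h\cdot\mathrm{OPT}+O(|E|\log n)=(1+o(1))\,q\cdot\mathrm{OPT}.$$

*Lower bound.* Fix a tape and a certificate of price at most $q|E|\le n^{0.6}$, with $k$ retained points. Both $k$ and $k\log(m/k)$ are at most the price, so $k=O(q|E|/\log n)$.

Fix the retained points apart from their bits $c$. The keys remain uniform. For each of the $2^k$ possible values of those bits, the certificate defines a fixed hypothesis. We bound the probability that one such hypothesis labels all the other points correctly.

Restrict the hypothesis to an edge $(u,v)$ and write it as a $\pm1$-valued function $\varphi$. Put $\chi_K=(-1)^{\langle K,a\rangle}$ and $\chi'_K=(-1)^{c+\langle K,a'\rangle}$. Given the keys, a point on this edge has density $1+\chi_{K_u}\chi'_{K_v}$ relative to uniform, and its signed label is $\chi_{K_u}$. The correlation of $\varphi$ with the label is therefore
$$\mathbb E[\varphi\chi_{K_u}]+\mathbb E[\varphi\chi'_{K_v}],$$
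with both expectations over a uniform point.

Call a value of $K_v$ *heavy* if, on some edge at $v$, its term in this sum has absolute value at least $1/n$. By Parseval's identity, each vertex has at most $n^2\deg(v)\le n^3$ heavy values. The set of vertices with heavy keys thus equals a given $T$ with probability at most $n^{3|T|}2^{-h\,\mathrm{vol}(T)}$.

Given such keys, the points that are not retained are independent. Those on edges missing $T$ are each labeled correctly with probability at most $1/2+1/n$. Their number is at least $(q-q^{2/3})\,\mathrm{out}(T)-k$ and at most $n$. Since $(1+2/n)^n<8$, the certificate is valid with probability at most
$$2^k\sum_Tn^{3|T|}\,2^{-h\,\mathrm{vol}(T)}\cdot8\cdot2^{k-(q-q^{2/3})\mathrm{out}(T)}\le2^{-q\cdot\mathrm{OPT}+O(q|E|/\log n)}.$$
The last step uses (8) and the fact that there are at most $2|E|$ vertices.

Apply Lemma 3.1(1) with $s=\lfloor q\cdot\mathrm{OPT}-q|E|/\sqrt{\log n}\rfloor$. The resulting probability is negligible, and $s=(1-o(1))\,q\cdot\mathrm{OPT}$ because $\mathrm{OPT}\ge|E|/2$. □

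A *$\gamma$-reduction* is a PPT map that takes $1^n$ and a 3CNF formula of size at most $n^\varepsilon$, for some fixed $\varepsilon>0$, and outputs a dataset and a number $\tau$. At every large enough polynomial clock, except with negligible probability, it must give $\gamma\,\mathsf{pSC}^t_{3/4}<\tau$ for satisfiable formulas and $\mathsf{pSC}^t_{1/2}\ge\tau$ for the others.

**Lemma 5.2** (Average-case NP)**.**

1. *If NP is easy on average, then every sampler is $1$-easy.*
2. *Fix a $\gamma$-reduction. If every sampler that applies it to an efficiently sampled formula is $\gamma$-easy, then NP is easy on average.*

*Proof.* For (1), fix a polynomial clock that permits lookup. The tuples $(x,y,w,s)$ with $g^t_w(x,y)\le s\le2m$ form an NP language. We can therefore compute $g_w^t$ on a random dataset and tape with any inverse-polynomial error. Do so for $O(p)$ independent tapes and return the empirical $5/8$-quantile. By Chebyshev's inequality, it lies between the true $1/2$- and $3/4$-quantiles with error at most $1/p$.

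For (2), fix an NP language and an instance sampler. At length $n$, sample an instance with parameter $\lfloor n^{1/c}\rfloor$, for a large constant $c$. Convert it to a formula and apply the reduction. To decide an instance with parameter $N$, apply the same conversion at $n=N^c$, run the estimator for this sampler, and compare its output with $\tau$. □

**Corollary 5.3.** *NP is easy on average if and only if every sampler with uniform points is $1.01$-easy. The same holds for independent points.*

*Proof.* Given a graph and a number $C$ with $|E|/2\le C\le|E|$, it is NP-hard to distinguish $\mathrm{maxcut}\ge C$ from $\mathrm{maxcut}\le0.95\,C$ [Hås01, TSSW00]. The values of $\mathrm{OPT}$ in the two cases differ by a factor of at least
$$\frac{|E|-0.475\,C}{|E|-C/2}\ge\frac{61}{60}.$$
Theorem 5.1 with $\tau=1.013\,q\,(|E|-C/2)$ is therefore a $1.01$-reduction with uniform points. Apply Lemma 5.2. □

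## 6. The Threshold for Dependent Points

We import the hardness of the nearest codeword problem in syndrome form.

**Theorem 6.1** (Song [Son26]; see [Gao26, Theorems 1.1 and 1.2])**.** *Fix $0<\varepsilon<1$. There is a polynomial-time reduction from 3SAT that outputs a binary matrix with $N$ columns, a vector $z$ and an integer $k$. For satisfiable formulas, $z$ is a sum of at most $k$ columns. For the others, $z$ is not a sum of fewer than $kN^{1-\varepsilon}$ columns. If the formula has $\nu$ variables and clauses in total, then $N=\Theta(\nu^c/\log^{c'}\nu)$ for positive constants $c,c'$.*

**Theorem 6.2.** *For every $0<\delta<1$ there is an $n^{1-\delta}$-reduction.*

*Proof.* Take $\varepsilon=\delta/3$. Repeat clauses so that $N=\Theta(n)$ and $N\le n$. If $k=0$ or $k>N^\varepsilon$, linear algebra decides the instance, and we output a trivial dataset with a suitable $\tau$. So assume $1\le k\le N^\varepsilon$.

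Let $h_1,\dots,h_N$ be the columns, and let $R$ be a uniform binary matrix with $n'=\lfloor n/2\rfloor$ rows. The dataset has the following points, each padded with zeros to length $n$:

- $(0,i,Rh_i)$ with label zero, for each $i\in[N]$;
- $(1,j)$ with label $(Rz)_j$, for each $j\in[n']$;
- the zero point with label zero, in all remaining positions.

If $z$ is a sum of at most $k$ columns, retain the corresponding points. Adding their last fields gives $Rz$, so the price is $O(N^\varepsilon\log m)$.

Otherwise, fix a tape and a certificate of price below $N^{1-\varepsilon}$. The columns of its retained points do not span $z$, so $Rz$ is uniform and independent of those points. The certificate is thus valid with probability at most $2^{-n'}$. By Lemma 3.1(1), $\mathsf{pSC}^t_{1/2}\ge N^{1-\varepsilon}$ except with negligible probability.

Since $n^{1-\delta}N^\varepsilon\log m=o(N^{1-\varepsilon})$, we may take $\tau=N^{1-\varepsilon}$. □

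**Theorem 6.3.** *Theorem 4.1 holds for every sampler if the factor $m^\delta$ is replaced by $n^{1+\delta}$.*

*Proof.* Keep $\lambda=\log(8mp)$. Put $G=\lceil n^{\delta/2}\rceil$, and choose an odd constant $r$ such that $G^{r/2}>2^rm$ for large $n$. For a guess $s\in[m]$, put $K=c_1Gsn$, with $c_1$ a large constant.

A trial gives every example weight one and performs $r$ rounds. In each round it draws $K$ examples $Z_1,\dots,Z_K$ independently, in proportion to the weights. Theorem 2.3(1) supplies, for that round, a sampler $R$ for $Y_u$ given $(Z_{<u},X_u)$, with error $2^{-\lambda}/(8rG)$. The trial draws a uniform $u\in[K]$ and coins $\rho$, and forms the hypothesis $z\mapsto R(Z_{<u},z;\rho)$. It then multiplies the weight of each mislabeled example by $G$.

The trial *succeeds* if the majority of the $r$ hypotheses labels the whole dataset correctly. It takes polynomial time because $r$ is constant.

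Condition on an $s$-event. Let $J$ consist of the program and the tagged retained points of a certificate of price at most $s$. Then $H'(J)=O(sn)$, and $(J,X_u)$ determines $Y_u$. In each round, Lemma 3.3 gives
$$\sum_{u\le K}\mathbb E'\log\frac1{P(Y_u\mid Z_{<u},X_u)}\le H'(J)+\lambda=O(sn).$$
The example $Z_u$ is a fresh draw from the current weights. The expected weighted error of the hypothesis is therefore at most $O(sn)/K+1/(8rG)\le1/(4rG)$.

By Markov's inequality, with probability at least $3/4$ all rounds have weighted error at most $1/G$. The total weight then at most doubles in each round. An example mislabeled by the majority would have weight at least $G^{r/2}>2^rm$, so the trial succeeds. As in the proof of Theorem 4.1, it follows that the datasets with $\mathsf{pSC}^{t'}_{1/2}=s$ and success probability below $1/2$ have mass less than $1/(4mp)$.

Now take any dataset and guess with success probability at least $1/4$. At least a quarter of the coin sequences $(\rho_1,\dots,\rho_r)$ admit draws that make the trial succeed. Read five such sequences from the public tape. With probability at least $1-(3/4)^5>3/4$, one of them admits successful draws.

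A certificate retains the drawn examples with their labels. Its program records $s$, the sequence of draws, the indices $u$, and which coin sequence to use. Hence $\mathsf{pSC}^t_{3/4}\le v_s$ at all clocks above a fixed polynomial, where $v_s=c_2K\lceil\log m\rceil\le n^{1+\delta}s$ for a constant $c_2$.

The estimator runs $n$ trials for each guess and accepts the guess if at least $3n/8$ succeed. It outputs the minimum of $2m$ and the accepted values $v_s$. By the Chernoff bound, except with negligible probability it accepts every guess with success probability at least $1/2$, and none with success probability below $1/4$. Both bounds follow. □

**Corollary 6.4** (Restatement of Theorem 1.3)**.** *Fix $0<\delta<1$.*

1. *Every sampler is $n^{1-\delta}$-easy if and only if NP is easy on average.*
2. *If $m\ge n^{1+2\delta}$, every sampler is $n^{1+\delta}$-easy if and only if there are no infinitely-often one-way functions.*

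*Proof.* Part (1) combines Lemma 5.2 and Theorem 6.2. In part (2), easiness is Theorem 6.3. The other direction follows from Corollary 4.5, since $n^{1+\delta}\le m^{(1+\delta)/(1+2\delta)}$. □
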